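\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\nd}[1]{\texttt{#1}}
\newtheorem{theorem}{Theorem}

\title{Bounding Speedup Mistakes with a Single Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A beam search heuristic can be trained to imitate an expensive structured
predictor. Pan and Srikumar bounded the number of weight updates in such
training by $(R_\phi^2+2R_g)/\gamma^2$. In this paper, we derive the same
bound by expanding one square and using convexity once. The argument adapts
Ridgway's classical analysis of the perceptron, and it needs neither
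auxiliary lemmas nor separate calculations for the two update rules. We also
make explicit a condition on the search that the original proof uses
tacitly. It holds when variables are assigned in a fixed order, and we show
that training can fail to converge without it.
\end{abstract}

\section{Introduction}

Exact inference for a structured model is often slow. One remedy is to let
the exact solver teach a cheap search procedure, whose heuristic is
corrected each time the two disagree. \citet{ps} developed this idea under
the name of a \emph{speedup classifier}. Their main theorem says that, under
a margin assumption, only a bounded number of corrections is needed.

Their proof follows the pattern of \citet{novikoff}. One lemma bounds the
length of the weight vector from above. Another bounds its component along a
separator from below. Each lemma is checked for two update rules, one of
which averages over the beam. The two estimates are then iterated and joined
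by the Cauchy--Schwarz inequality.

This leads us to ask: \emph{Is there one quantity that accounts for every
update?} The squared distance to a suitably scaled separator is such a
quantity. A correction against one wrong node reduces it by at least a fixed
amount. Since it is convex, an average of corrections does so too, and no
computation with the beam is required. The distance itself is a classical
tool \citep{ridgway,dhs}; Section~\ref{sec:related} describes what we
borrow.

In summary, we give a self-contained proof of the speedup mistake bound,
with the original constant, that has a single displayed calculation. It
applies wherever the original proof does. A separate example, which the
proof does not use, shows that the condition on the search shared by the two
proofs cannot be dropped.

\section{Notation and Preliminaries}

We work in the setting of \citet{ps}. There are $N$ training inputs
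$\bx_1,\dots,\bx_N$. For each of them, a black-box solver \textbf{Solve}
returns a reference structure $\by$, which gives a label to each of finitely
many categorical variables.

\subsection{Inference as Search}

A \emph{node} is a partial assignment to the variables, and its \emph{level}
is the number of variables it assigns. Search starts at the empty assignment
$I$. Every successor of a node assigns one further variable, and the full
assignments are the \emph{goals}. We say that search has a \emph{fixed
order} if, for each input, the variables are assigned in a predetermined
sequence. All the speedup classifiers implemented by Pan and Srikumar are of
this kind.

A node $v$ has a path cost $g(v)$ and a feature vector $\phi(v)$. Under
weights $\bw$, its priority is
\[
p_\bw(v)=g(v)-\bw\cdot\phi(v).
\]
In one step of beam search, the successors of the nodes in the beam $B$
become the \emph{candidates}. They are sorted by increasing priority, with
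ties broken by any fixed rule, and the first $b$ of them (or all, if there
are fewer) form the next beam. We write $\hat v$ for the first node of $B$.

A node is \emph{good} if $\by$ can be reached from it, and \emph{bad}
otherwise. The node $I$ is good. The operator \textbf{SetGood} turns a bad
node into a good node of the same level by overwriting its labels with those
of $\by$. A weight vector is \emph{consistent} if beam search with it ends
with $\hat v=\by$ on every training input.

\subsection{The Speedup Learner}

Algorithm~\ref{alg} is the learner of Pan and Srikumar. They write its
update as two rules: add $\phi(v^*)-\frac1{|B|}\sum_{v\in B}\phi(v)$ when the
whole beam is bad, and otherwise add $\phi(v^*)-\phi(\hat v)$ when the final
prediction is bad. These are the cases $S=B$ and $S=\{\hat v\}$ of
\begin{equation}\label{eq:update}
\bw\leftarrow\frac1{|S|}\sum_{v\in S}\bigl(\bw+\phi(v^*)-\phi(v)\bigr).
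\end{equation}
In both cases, $S$ is an initial segment of the sorted candidates, and its
members are bad nodes at the level of $v^*$.

\begin{algorithm}[t]
\caption{The speedup learner of \citet{ps}, run for $M$ epochs.}
\label{alg}
\begin{algorithmic}[1]
\STATE $\bw\leftarrow\mathbf 0$
\FOR{each of $M$ epochs, and each $i=1,\dots,N$}
  \STATE $\by\leftarrow\textbf{Solve}(\bx_i)$ and $B\leftarrow[I]$
  \STATE Advance $B$ using $p_\bw$ until it has no good node or $\hat v$ is a goal
  \IF{$\hat v$ is bad}
    \STATE $v^*\leftarrow\textbf{SetGood}(\hat v)$
    \STATE $S\leftarrow B$ if $B$ has no good node, and $S\leftarrow\{\hat v\}$ otherwise
    \STATE Update $\bw$ by Eq.~\eqref{eq:update}
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Counting the Updates}

In this section, we first record what the search tells us at an update, and
then prove the mistake bound. Borrowing a term from \citet{huang}, we call an
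update a \emph{violation} if
\begin{equation}\label{eq:violation}
p_\bw(v)\le p_\bw(v^*)\qquad\text{for all }v\in S.
\end{equation}
With a fixed order, every update is a violation. Indeed, each level then has
exactly one good node. The previous beam contained a good node, which must
be the parent of $v^*$, so $v^*$ is a candidate. Being good, it lies outside
the initial segment $S$, and Eq.~\eqref{eq:violation} follows.

\paragraph{Mistake bound}
Choose $R_\phi,R_g>0$ so that $\|\phi(v)-\phi(v')\|\le R_\phi$ and
$|g(v)-g(v')|\le R_g$ for any two nodes of a training example. The
\emph{level margin} of a vector $\bu$ is the smallest value of
$\bu\cdot(\phi(v)-\phi(v'))$, where $v$ is good and $v'$ is bad at the same
level of the same example.

\begin{theorem}[Speedup mistake bound; Pan and Srikumar]\label{thm:main}
Let the search have a fixed order or, more generally, let every update be a
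violation. If some unit vector $\bu$ has level margin $\gamma>0$, then
Algorithm~\ref{alg} makes at most $(R_\phi^2+2R_g)/\gamma^2$ updates. When
$M$ exceeds this number, its final weight vector is consistent.
\end{theorem}

\begin{proof}
Put $\rho=R_\phi^2+2R_g$, $\bz=(\rho/\gamma)\bu$ and $D(\bw)=\|\bw-\bz\|^2$.
At an update, take any $v\in S$ and let $\bd=\phi(v^*)-\phi(v)$.
Eq.~\eqref{eq:violation} gives $\bw\cdot\bd\le g(v^*)-g(v)\le R_g$, and the
margin gives $\bz\cdot\bd\ge\rho$. Hence
\[
D(\bw+\bd)-D(\bw)=\|\bd\|^2+2\,\bw\cdot\bd-2\,\bz\cdot\bd
\le R_\phi^2+2R_g-2\rho=-\rho .
\]
The new weight vector is the average of these points $\bw+\bd$, and $D$ is
convex, so the update lowers $D$ by at least $\rho$. As $D$ starts at
$\rho^2/\gamma^2$ and is never negative, there are at most $\rho/\gamma^2$
updates.

If $M>\rho/\gamma^2$, some epoch has no update. Every search in it ends at a
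good goal, that is, at $\by$, and all later epochs repeat it.
\end{proof}

\subsection{Why the Search Needs a Condition}

The original statement of Theorem~\ref{thm:main} does not mention the order
of the variables. However, its proof asserts Eq.~\eqref{eq:violation} at
every update \citep[supplementary material, proof of Lemma~1]{ps}, so we have
assumed nothing beyond what that proof uses.

One might still hope that the bound holds for every successor function.
Consider \emph{free-order} search, in which a successor may give any label
to any unassigned variable. Nodes in one beam can then assign different sets
of variables, and $v^*$ need not be a candidate. The learner may keep
rewarding a node that the search never generates.

\begin{theorem}\label{thm:free}
For free-order search with beam width $2$, there is a training set of one
example, admitting a positive level margin, on which Algorithm~\ref{alg}
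makes an update in every epoch.
\end{theorem}
\begin{proof}
The example is constructed and checked in the supplementary material.
\end{proof}

The defect is easy to repair. The previous beam always contains a good node,
so some candidate is good. Take $v^*$ to be such a candidate, in the manner
of \citet{xfy}. It comes after $S$ in the sorted list, so
Eq.~\eqref{eq:violation} holds, and the proof of Theorem~\ref{thm:main}
applies unchanged to any successor function. With a fixed order, the
repaired algorithm is the original one.

\section{Discussion and Related Work}
\label{sec:related}

Measuring progress by the distance to a solution goes back to the relaxation
method for linear inequalities \citep{agmon,ms}. For the perceptron, the
argument is due to \citet{ridgway}, as presented by \citet{bl}. The version
with a scaled separator also appears in the textbook of
\citet[Section~5.5.2]{dhs}, and \citet{bt} recently extended it to convex
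inequalities. Averaging several corrections is the idea of Cimmino's method,
which \citet{ce} carried over to inequalities. Our proof applies these two
ideas to beam search with a path cost. On the ordinary perceptron it reduces
to the classical distance argument, so we claim no new proof of that special
case.

Mistake bounds for learning with inexact search were studied by \citet{cr},
\citet{dm} and \citet{huang}; the last of these identified violations as the
property that drives convergence. \citet{xf} refuted an earlier convergence
claim for learning to search, and the level margin comes from that line of
work \citep{xfy}. Theorem~\ref{thm:free} concerns a different obstacle,
since the level margin is positive and the failure lies in the choice of
$v^*$.

The only earlier proof of Theorem~\ref{thm:main} that we know is the one by
Pan and Srikumar. It can be shortened with known devices. \citet{dr} handle
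averaged updates using Jensen's inequality, and \citet{hr} treat a margin
perceptron whose threshold plays the role of $R_g$. Both keep Novikoff's
two-sided scheme. A proof assembled from them would carry three bounds, on
$\|\bd\|^2$, $\bw\cdot\bd$ and $\bu\cdot\bd$, through the average. It would
then accumulate two quantities, $\|\bw\|^2$ and $\bu\cdot\bw$, and compare
them by the Cauchy--Schwarz inequality. Our proof carries one bound through
the average, accumulates one quantity, and has no comparison step. The saving
over that shortened argument is naturally smaller than the saving over the
published one. It comes from applying convexity to the potential itself,
after the estimate for a single node is complete.

\section{Conclusions}

We asked whether one quantity can account for all the updates of the speedup
learner. The squared distance to the scaled separator does so: it begins at
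$\rho^2/\gamma^2$ and loses at least $\rho$ per update, whatever the beam
width. The search only has to rank the rewarded node no higher than the
penalized ones. A fixed variable order guarantees this, whereas a free order
can prevent convergence.

\newpage
\appendix
\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:free}}

We need one example with a positive level margin on which free-order search
of width $2$ causes an update in every epoch.

Take four variables with labels $0$ and $1$, and let the reference be
\nd{0000} (for instance, because the solver's constraints allow nothing
else). We write nodes as strings, with \nd{*} for an unassigned variable. A
node is good exactly when it contains no \nd{1}. Giving label $1$ to the
$k$th variable costs $k$, and giving label $0$ to any variable costs $5$.
The path cost $g$ is the sum of these costs. Let $\ba=(3,6)$, and define
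\[
\phi(v)=
\begin{cases}
(3,6) & \text{if $v$ is \nd{0***}, \nd{0**0} or \nd{000*}},\\
(3,-6) & \text{if $v$ is any other good node},\\
(0,0) & \text{if $v$ is bad}.
\end{cases}
\]
The unit vector $(1,0)$ has level margin $3$, and we may take $R_\phi=12$
and $R_g=20$. We show that an epoch starting at $\bw=t\ba$, for an integer
$t\ge0$, ends at $(t+1)\ba$.

If $t=0$, the priority is $g$, and the beam at level $1$ is
$[\nd{1***},\nd{*1**}]$. Both nodes are bad and $v^*=\nd{0***}$, so the
update adds $\ba$.

If $t\ge1$, the three kinds of node in the definition of $\phi$ have
priorities $g-45t$, $g+27t$ and $g$, respectively. Since $0\le g\le20$, the
three named nodes rank first, the bad nodes follow in order of cost, and the
other good nodes rank last. The search therefore runs as follows, with no
ties affecting any beam.
\begin{center}
\begin{tabular}{clll}
\toprule
Level & Named candidate & Two cheapest bad candidates (cost) & Beam\\
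\midrule
1 & \nd{0***} & \nd{1***} (1), \nd{*1**} (2) & [\nd{0***}, \nd{1***}]\\
2 & \nd{0**0} & \nd{11**} (3), \nd{1*1*} (4) & [\nd{0**0}, \nd{11**}]\\
3 & none      & \nd{111*} (6), \nd{11*1} (7) & [\nd{111*}, \nd{11*1}]\\
\bottomrule
\end{tabular}
\end{center}
The node \nd{000*} is not a candidate at level $3$, because it extends
neither \nd{0**0} nor \nd{11**}. The last beam has no good node, and
$v^*=\textbf{SetGood}(\nd{111*})=\nd{000*}$, so the update again adds $\ba$.
By induction, every epoch makes an update. \qed

\end{document}
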